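# Certain Answers over Tuple-Independent Data Are Undecidable When the Domain Is Unbounded

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

View-based access control grants a query when its answer follows from the views that the user may see. Rastogi, Suciu and Welbourne carried this rule over to probabilistic databases, and showed that applying it to tuple-independent data is coNP-hard. We show that when databases are finite but the domain is not bounded in advance, no algorithm applies it. This holds for one fixed policy and a query about a single tuple. The views of the policy are Boolean conjunctive queries with constants, and each is hierarchical, self-join-free, and has at most two variables.

We also study determinacy, which asks whether a query can be granted on every tuple-independent database. For Boolean conjunctive queries with constants, determinacy is in polynomial time when there are no self-joins. With self-joins it is undecidable, even if every query involved can be evaluated in polynomial time. For Boolean conjunctive queries both problems are decidable over deterministic data and under arbitrary correlations, so the undecidability is caused by the independence assumption.

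## 1. INTRODUCTION

An authorization view describes information that a user is entitled to. In the semantics of Rizvi et al. [16], a query is granted if its answer is fixed by the user's views, and denied otherwise. Rastogi, Suciu and Welbourne [14] extended this idea to uncertain data, where the value of a view is a probability. Their perturbation algorithm starts by finding the sets of views that fix the answer, since these determine how much noise to add. They proved this step coNP-hard for tuple-independent databases over a given finite domain. For conjunctive queries they used sufficient tests [15], which may refuse a legitimate query. In this paper we ask whether a complete test exists when the domain is not known in advance. We prove that it does not, even for hierarchical self-join-free views, whose probabilities are easy to compute.

## 2. MOTIVATING APPLICATION

Consider, as in [14], a building in which RFID readers track people and objects. Readings are unreliable, so each fact is stored with a probability. A user is told the probabilities of a few views, but is not told how many people, objects or readings there are.

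### 2.1 Data

Tuples are formed over an infinite domain, and relations of arity zero are allowed. A *tuple-independent database* $D$ gives each tuple a probability, which is zero for all but finitely many tuples. Tuples are present independently. Unless stated otherwise, "database" has this meaning. A tuple is *sure* if its probability is 1. Databases given as input to an algorithm have rational probabilities.

### 2.2 Privacy Policy

All views and queries are *Boolean conjunctive queries*, that is, existentially closed conjunctions of atoms. They may contain constants, but no negation or comparisons. We write $\Pr_D[Q]$, or $\Pr[Q]$, for the probability of $Q$. A *policy* is a finite set of views whose probabilities the user may see.

A query is *self-join-free* if no relation occurs in it twice. It is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. It is *safe* if its probability can be computed in time polynomial in the database. Hierarchical self-join-free queries are safe [5].

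### 2.3 Access/Deny Semantics

Two databases *agree* on a policy $\mathcal V$ if they give the same probability to each view in $\mathcal V$.

**DEFINITION 2.1 (CERTAIN ANSWER).** *A query $\psi$ is certain given $\mathcal V$ and $D$ if $\Pr_{D'}[\psi]=\Pr_D[\psi]$ for every database $D'$ that agrees with $D$ on $\mathcal V$. The policy $\mathcal V$ determines $\psi$ if this holds for every $D$.*

Certainty is Definition 5.9 of [14], with one difference. There $D'$ ranges over a finite domain fixed beforehand. Here, as is usual for views over deterministic data [1, 13], it ranges over all finite databases.

**Example 2.2** Alice may see three views:

- $V_1=\mathrm{InLab}(\mathrm{Bob})$,
- $V_2=\exists x\,\mathrm{InLab}(x)$,
- $V_3=\exists x\,\mathrm{InLab}(x)\wedge\mathrm{HasLaptop}(x)$.

She asks for $\psi=\mathrm{HasLaptop}(\mathrm{Bob})$. Suppose $\Pr[V_1]=0.5$ and $\Pr[V_3]=0.2$. If $\Pr[V_2]=0.5$, nobody else can be in the lab, so $\psi$ is certain and has probability $0.4$. If $\Pr[V_2]=0.6$, a second person may be in the lab with probability $0.2$. Then $\Pr[\psi]$ is $0.4$ if that person has no laptop and $0$ if she surely has one, so the query must be denied.

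### 2.4 Problem Statement

We want to decide certainty and determinacy. Our contributions, all for Boolean conjunctive queries with constants, are the following.

- We give a fixed policy of hierarchical self-join-free views for which certainty of a single tuple is undecidable (Sec. 3).
- We characterize determinacy for self-join-free views and queries, and decide it in polynomial time (Sec. 4.1).
- We show that determinacy is undecidable for safe views and queries with self-joins (Sec. 4.2).
- Allowing non-hierarchical views with self-joins, we give a fixed policy for which no algorithm can tell whether the probability of a tuple is revealed exactly or is left completely unconstrained (Sec. 5).

## 3. THE APPROACH

### 3.1 Two Naive Approaches

**Listing truth patterns** Any pattern of truth values of $\mathcal V$ and $\psi$ that occurs in some instance also occurs in a small one: keep one match of each true query. So the finite set of patterns is computable, which decides both problems over deterministic data. Under arbitrary correlations, the possible probability vectors form the convex hull of the patterns, and linear programming decides both problems. Under independence the possible vectors need not form a convex set, and the method fails.

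**Bounding the domain** Over a given finite set of tuples, query probabilities are polynomials in the tuple probabilities. The existence of a counterexample is then decidable by Tarski's theorem [17]. Trying all finite sets shows that both problems are co-recursively enumerable (co-r.e.). A decision procedure would need a computable bound on the size of a counterexample, and we will see that there is none.

Our reduction is from Hilbert's tenth problem. It needs views that do arithmetic, and views whose probabilities encode integers. The second need is the harder one, because a Boolean query does not count its matches and tuple probabilities vary continuously.

### 3.2 Arithmetic with Views

A *specification* is a finite list of views, each with a rational value. A *model* is a database in which every view has that value as its probability. To *pin* a query to a number is to add this pair to the specification.

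**LEMMA 3.1 (ARITHMETIC).** *Let $Q_1,\dots,Q_N$ be queries, $c_0\in(0,1]$ a rational, and $P_1,\dots,P_r$ polynomials over $\mathbb Q$. Let*
$$\Sigma=\{q\in[c_0,1]^N : P_k(q)\ge0\text{ for all }k\}.$$
*There is a specification with positive values, using new relations of arity at most one, such that:*

1. *A database over the old relations extends to a model if and only if $q=(\Pr[Q_i])_i$ lies in $\Sigma$.*
2. *For $q\in\Sigma$ the extension can be chosen so that its new tuples of positive probability form a fixed finite set, and their probabilities are fixed rational functions of $q$ over $\mathbb Q$.*
3. *Each view is either some $Q_i$ conjoined with distinct new nullary atoms, or a self-join-free query over the new relations with at most one variable.*

**Proof** We use a small rational $c>0$, chosen at the end. A *fresh tuple* is a new nullary relation.

*Bounds and equalities.* If $t$ is fresh, pinning $X\wedge t$ to $b>0$ can be satisfied exactly when $\Pr[X]\ge b$. In this way we impose $q\in B=[c_0,1]^N$. To *equate* $X$ and $Y$, pin both $X\wedge t$ and $Y\wedge t$ to $c$, with the same fresh $t$. This can be satisfied exactly when $\Pr[X]=\Pr[Y]\ge c$.

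*Disjunction.* Take new unary relations $Z,K$. Pin $Z(1)$ and $Z(2)$ to $1-c$, and $\exists z\,Z(z)$ to $1-c^2$. Then all other $Z$-tuples have probability zero. Equate $Z(1)\wedge K(1)$ with $X$, and $Z(2)\wedge K(2)$ with $Y$. This can be satisfied whenever $\Pr[X],\Pr[Y]\in[c,1-c]$. In every model, the query
$$\mathrm{OR}(X,Y)=\exists z\,Z(z)\wedge K(z)$$
has probability $1-(1-\Pr[X])(1-\Pr[Y])$.

*Registers.* A *register* is a fresh tuple equated with $t\wedge t'$, where $t,t'$ are fresh and $t$ is pinned to $1-c$. Its probability $p$ ranges over $[c,1-c]$. Its *content* is the positive number $p/(1-p)$. We can impose four kinds of constraint on the contents $\hat x,\hat y,\hat w$ of registers $x,y,w$. Below, $\eta$ is a fresh tuple pinned to $1/2$.

- To make $\hat w$ a positive rational constant, pin $w$.
- For $\hat w=q_i/(2-q_i)$, equate $w$ with $Q_i\wedge\eta$.
- For $\hat w=\hat x/(\hat x+2)$, equate $w$ with $x\wedge\eta$.
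- For $\hat w=\hat x+\hat y$, equate a fresh $y'$ with $y$, and equate $\mathrm{OR}(w,x\wedge y')$ with $\mathrm{OR}(x,y)$.

The last item is correct because, for $x,y,w\in(0,1)$,
$$(1-w)(1-xy)=(1-x)(1-y)\iff \frac{w}{1-w}=\frac{x}{1-x}+\frac{y}{1-y}.\tag{1}$$
Any rational affine equation between contents can now be imposed. Rewrite it as an equality of two nonempty sums with positive integer coefficients, build both sums by additions, and equate the results.

*Polynomials.* Consider finite sets of such constraints that have, for each $q\in B$, a unique solution in positive reals, given by rational functions over $\mathbb Q$ with no pole on $B$. Call $f:B\to\mathbb R$ *definable* if it is a rational affine combination of the contents in such a set. Definable functions are closed under rational affine combinations.

If $f>0$ is definable, so is $1/f$. Choose a rational $\lambda$ with $\lambda f\ge3$ on $B$, and impose $\hat x=\lambda f-2$ and $\hat w=\hat x/(\hat x+2)$. Then $1/f=\lambda(1-\hat w)/2$. For $f>0$ we also have
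$$f^2+f=\Big(\frac1f-\frac1{f+1}\Big)^{-1}.$$
Shifting by a constant shows that all squares of definable functions are definable, and hence so are all products. Finally, $q_i=2-2/(1+\hat w)$ for $\hat w=q_i/(2-q_i)$. So every polynomial over $\mathbb Q$ is definable.

For each $k$, add a register with content $P_k(q)+1$ and require its probability to be at least $1/2$. Every model then has $q\in\Sigma$. Conversely, on the compact set $\Sigma$ the intended contents are continuous, positive, and independent of $c$. So for small enough $c$, all probabilities that we equate lie in $[c,1-c]$, and the construction gives the required extension. □

### 3.3 A Counter

Let $\varphi(x)$ be a self-join-free conjunctive formula whose one free variable $x$ occurs in every atom. The events $\varphi(x)$ for different elements $x$ are independent. We reserve the constant $0$ for later use, and write
$$\langle\varphi\rangle=\prod_{x\ne0}\big(1-\Pr[\varphi(x)]\big).$$

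A *counter* consists of binary relations $R_1,R_2,R_3,L_1,L_2,L_3$. For $\{i,j,l\}=\{1,2,3\}$ define
$$A_i(x)=R_i(x,i),\qquad O_i(x)=\exists y\;L_i(x,y)\wedge R_j(x,y)\wedge R_l(x,y).$$
We write conjunction by juxtaposition inside $\langle\cdot\rangle$. Put $a_i(x)=\Pr[A_i(x)]$ and $m(x)=a_1(x)a_2(x)a_3(x)$.

The idea is as follows. The formula $O_i$ stands in for $A_j\vee A_l$. Each query probability is multilinear in the tuple probabilities, but a ratio of four quantities $\langle\varphi\rangle$ exposes the sum $\sum_x a_i^2a_ja_l$. This lets us bound the spread of $a_i(x)$ under the weights $m(x)$. If all three spreads are small, the elements that matter have nearly the same weight. The total weight is then nearly an integer multiple of that weight.

Assume $\langle A_i\rangle>0$ for all $i$. Every formula below has some $A_i$ as a conjunct, so the following denominators are positive:
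$$f_i=\frac1{\langle A_j\rangle\langle A_l\rangle}\left(\frac{\langle A_iA_j\rangle\langle A_iA_l\rangle}{\langle A_iO_i\rangle\langle A_1A_2A_3\rangle}-1\right),\qquad g_i=\frac1{\langle A_jA_l\rangle}-1,$$
$$\sigma^-=1-\langle A_1A_2A_3\rangle,\qquad \sigma^+=\frac1{\langle A_1A_2A_3\rangle}-1.$$

**DEFINITION 3.2.** *Let $t>0$ and $0<\delta\le1/10$. A counter is $(t,\delta)$-valid if all $\langle A_i\rangle$ are positive and, for every ordering $(i,j,l)$ of $1,2,3$,*
$$\langle A_j\rangle=\langle A_j(x)\,L_i(x,j)\,R_l(x,j)\rangle,\tag{2}$$
$$f_i/t+t\,g_i-2\sigma^-\le\delta^3t^3,\tag{3}$$
$$\sigma^+-\sigma^-\le\delta t^3.\tag{4}$$
*Its reading is $\nu=\sigma^-/t^3$.*

**LEMMA 3.3 (COUNTING).** *(a) If a counter is $(t,\delta)$-valid, then $|\nu-n|\le5\delta(1+\nu)$ for some $n\in\mathbb N$.*

*(b) Fix $n\in\mathbb N$ and $0<\delta\le1/10$. For every small enough rational $t>0$ there is a $(t,\delta)$-valid counter with rational probabilities, and its reading tends to $n$ as $t\to0$.*

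**Proof** (a) Sums and products range over $x\neq0$.

Each factor on the right of (2) is at least the corresponding positive factor on the left, so the factors are equal. Thus $L_i(x,j)$ and $R_l(x,j)$ are sure whenever $a_j(x)>0$. The same holds with $j,l$ exchanged, so $A_j(x)\vee A_l(x)$ implies $O_i(x)$ almost surely. As $O_i(x)$ is independent of $A_i(x)$,
$$\langle A_iO_i\rangle\le\prod_x\big(1-a_i(a_j+a_l-a_ja_l)\big).$$
Now use the identity
$$(1-ab)(1-ac)-\big(1-a(b+c-bc)\big)(1-abc)=a^2bc(1-b)(1-c),\tag{5}$$
with $(a,b,c)=(a_i,a_j,a_l)$. The subtracted product lies in $(0,1]$, so
$$\frac{\langle A_iA_j\rangle\langle A_iA_l\rangle}{\langle A_iO_i\rangle\langle A_1A_2A_3\rangle}\ \ge\ \prod_x\big(1+a_im(1-a_j)(1-a_l)\big)\ \ge\ 1+\langle A_j\rangle\langle A_l\rangle\sum_xa_im .$$
Hence $\sum_x a_im\le f_i$.

For numbers $p_x\in[0,1)$ we have $1-\prod(1-p_x)\le\sum p_x\le1/\prod(1-p_x)-1$. Therefore $\sum_xa_ja_l\le g_i$ and $\sigma^-\le\sum_xm\le\sigma^+$.

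Restrict attention to elements with $m(x)>0$. Put $\mu(x)=m(x)/t^3$ and $\alpha_i(x)=a_i(x)/t$. Since $(\ln\alpha)^2\le\alpha+1/\alpha-2$, the bounds above and (3) give
$$\sum_x\mu\,(\ln\alpha_i)^2\le\sum_x\mu\,\Big(\alpha_i+\frac1{\alpha_i}-2\Big)\le\delta^3 .$$
Call $x$ *good* if $|\ln\alpha_i(x)|\le\delta$ for all three $i$, and let $n$ be the number of good elements. By Markov's inequality, the other elements have total $\mu$ at most $3\delta$. A good element has $|\ln\mu|\le3\delta$, and so $|\mu-1|\le(e^{3\delta}-1)\mu\le4\delta\mu$.

Thus $\nu^*=\sum_x\mu$ satisfies $|\nu^*-n|\le3\delta+4\delta\nu^*$. By (4), $\nu\le\nu^*\le\nu+\delta$. It follows that
$$|\nu-n|\le4\delta+4\delta(\nu+\delta)\le5\delta(1+\nu).$$

(b) Take $n$ elements $x\ne0$. Give $R_i(x,i)$ probability $t$, and make $R_i(x,j)$ and $L_i(x,j)$ sure for $j\in\{1,2,3\}\setminus\{i\}$. Then (2) holds, and $O_i=A_j\vee A_l$. As $t\to0$, identity (5) gives $f_i=nt^4+o(t^4)$. Also $g_i=nt^2+o(t^2)$ and $\sigma^\pm=nt^3+o(t^3)$. So the left sides of (3) and (4) are $o(t^3)$, and $\nu\to n$. □

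### 3.4 An Undecidable Policy

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11] in the following form. There is an integer polynomial $P$ such that
$$H=\{e\in\mathbb N:\ P(e,n_1,\dots,n_d)=0\text{ for some }n\in\mathbb N^d\}$$
is r.e.-complete.

**THEOREM 3.4.** *There are a fixed policy $\mathcal V$ and a fixed tuple $\psi$ for which the following problem is co-r.e.-complete: given a tuple-independent database $D$, is $\psi$ certain given $\mathcal V$ and $D$, in the sense of Definition 2.1? Every view in $\mathcal V$ is a hierarchical, self-join-free Boolean conjunctive query, possibly with constants. It has at most two variables, and its relations have arity at most two.*

**Proof** Membership was shown in Sec. 3.1. We compute from $e$ a database $D_e$ on which $\psi$ is certain if and only if $e\notin H$.

*The conditions.* Take $d$ counters on disjoint relations, and unary relations $U_1,U_2,U_3,S$. Define
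$$t=1-\langle U_1\rangle,\quad\delta=1-\langle U_2\rangle,\quad u=1-\langle U_3\rangle,\quad s=1-\langle S\rangle .$$
The query is $\psi=S(1)$, so $\Pr[\psi]\le s$. Let $\Pi$ be the product of $t,\delta,u$ and the numbers $\langle A_i\rangle$ of all the counters.

Let $g=\deg P$. By the mean value theorem there is an integer $\Gamma>0$ such that
$$|P(e,n)-P(e,\nu)|\le\Gamma\delta\Big(1+e+\sum_j\nu_j\Big)^g$$
whenever $e,\nu_j\ge0$, $0<\delta\le1/10$, and $|n_j-\nu_j|\le5\delta(1+\nu_j)$ for all $j$.

For $\Pi>0$, consider the following conditions, in which $e$ stands for $1/u-1$ and $\nu$ is the vector of readings:
$$\delta\le\tfrac1{10},\quad\text{all counters are }(t,\delta)\text{-valid},\quad|P(e,\nu)|\le\tfrac14,\quad\Gamma\delta\Big(1+e+\sum_j\nu_j\Big)^g\le\tfrac12.\tag{6}$$
All denominators are positive when $\Pi>0$. Clearing them turns (6) into finitely many polynomial inequalities $P_k\ge0$ in the numbers $\langle\varphi\rangle$. We will impose
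$$s\le\Pi\qquad\text{and}\qquad s\,P_k\ge0\ \text{ for all }k.\tag{7}$$

*The views.* The *anchor tuples* are $R_i(0,y)$ and $L_i(0,y)$ for $y\in\{1,2,3\}$ in each counter, together with $U_i(0)$ and $S(0)$. For each formula $\varphi$ used above, let $\kappa_\varphi\in(0,1)$ be the probability of $\varphi(0)$ in the database that consists of the anchor tuples with probability $1/2$ each. Pin $\varphi(0)$ to $\kappa_\varphi$. In every model,
$$\Pr[\exists x\,\varphi(x)]=1-(1-\kappa_\varphi)\langle\varphi\rangle\ \ge\ \kappa_\varphi .$$
So (7) is a system of polynomial inequalities in the probabilities of the queries $\exists x\,\varphi(x)$. Impose it by Lemma 3.1, with $c_0=\min_\varphi\kappa_\varphi$.

Finally, pin $\exists x\,U_3(x)$ to $\frac12+\frac1{2(e+1)}$, which says that $u=1/(e+1)$. Call the resulting specification $\mathcal S_e$. Only this last value depends on $e$, so the set $\mathcal V$ of its views is fixed. These views have the stated form.

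*The database.* Give the anchor tuples probability $1/2$, give $U_3(1)$ probability $1/(e+1)$, and give all other tuples of the original relations probability zero. Then $s=0$, so (7) holds. Lemma 3.1 extends this database to a model $D_e$ of $\mathcal S_e$, computable from $e$, with $\Pr[\psi]=0$. The databases that agree with $D_e$ on $\mathcal V$ are exactly the models of $\mathcal S_e$.

*Correctness.* Suppose some model has $\Pr[\psi]>0$. Then $s>0$, so (7) gives $\Pi>0$ and (6). Lemma 3.3(a) gives $n\in\mathbb N^d$ with $|P(e,n)|\le\frac14+\frac12$. Since $P(e,n)$ is an integer, it is zero, and $e\in H$.

Conversely, suppose $P(e,n)=0$. Choose a rational $\delta\in(0,1/10]$ with $\Gamma\delta(1+e+\sum_j n_j)^g<1/2$. By Lemma 3.3(b), for a small rational $t$ there are counters satisfying (6). Give $U_1(1),U_2(1),U_3(1),S(1)$ the probabilities $t$, $\delta$, $1/(e+1)$ and $\Pi$. Add the anchor tuples and extend by Lemma 3.1. The result is a model with $\Pr[\psi]=\Pi>0$. □

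### 3.5 Discussion

**Enforcing the policy** Any terminating procedure that grants $\psi$ only when it is certain must deny it on infinitely many databases where it is certain.

The perturbation algorithm of [14] is also affected. Give each view of $\mathcal V$ a rule whose context is true. The privacy parameter $\rho(\psi)$ of [14, Definition 5.10] is then zero exactly when $\psi$ is certain. So over an unbounded domain one cannot decide whether this parameter is zero.

**Finite domains** For each given finite domain the problem is decidable. But no computable function of $D$ bounds the domain size needed to refute certainty, even for this one policy. Otherwise the second method of Sec. 3.1 would decide the problem.

**Rational probabilities** All databases built in the proof are rational. The theorem therefore also holds if $D'$ in Definition 2.1 must be rational.

## 4. DETERMINACY

A system may avoid Theorem 3.4 by granting only the queries that are certain on every database. We show that this can be done efficiently without self-joins, and cannot be done in general with them.

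### 4.1 Self-Join-Free Queries

The *components* of a query are the classes of atoms connected through shared variables. A ground atom is a component by itself. We identify components that differ by a renaming of variables. The *canonical instance* of a query consists of its atoms, with variables read as new elements. A query $\psi$ implies $V$ if and only if $V$ is true on the canonical instance of $\psi$.

For a self-join-free query $Q$, let $\vec Q$ be the 0/1 vector that lists its components. They use disjoint relations, so $\Pr[Q]$ is the product of their probabilities. The next criterion has the same form as the one for bag semantics in [10].

**THEOREM 4.1.** *Let $\psi$ and all views in $\mathcal V$ be self-join-free Boolean conjunctive queries. Then $\mathcal V$ determines $\psi$ over tuple-independent databases if and only if*
$$\vec\psi\in\operatorname{span}\{\vec V: V\in\mathcal V,\ \psi\text{ implies }V\}.$$
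*This can be tested in polynomial time.*

**Example 4.2** Let $a,b,c$ be tuples of different relations. The views $a\wedge b$, $b\wedge c$ and $a\wedge c$ determine $a\wedge b\wedge c$, whose probability is the square root of the product of theirs. They do not determine $a$.

**LEMMA 4.3.** *In a finite nonempty set of distinct self-join-free components, some member is not implied by the conjunction of the others.*

**Proof** A ground member has this property, so assume there is none. Let $I$ be the union of the canonical instances, with variables renamed apart. If the lemma fails, there is an endomorphism $h$ of $I$ that fixes the constants and maps each member into the union of the others.

Some power $h^n$ is idempotent, and so fixes an atom of some member $W$. If $h^n$ fixes a variable of $W$, it fixes every atom containing that variable, because $W$ is self-join-free. By connectivity, $h^n$ fixes all of $W$. Hence $h$ maps the variables of $W$ injectively to variables, and embeds $W$ in a single other member $W'$.

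The map $h^n$ fixes $h(W)$, so it fixes $W'$, and the argument repeats. After $n$ steps this chain of embeddings returns to $W$. So $W$ and $W'$ have equally many atoms and are isomorphic, a contradiction. □

**Proof of Theorem 4.1** Let $\mathcal V'$ be the set of views implied by $\psi$. Suppose $\vec\psi=\sum_{V\in\mathcal V'}\lambda_V\vec V$. If some $V\in\mathcal V'$ has probability zero, then so does $\psi$. Otherwise $\Pr[\psi]=\prod_V\Pr[V]^{\lambda_V}$. Thus $\psi$ is determined.

For the converse, list the components of $\psi$ and of $\mathcal V'$ as $W_1,\dots,W_r$. By Lemma 4.3 we can choose the order so that $W_j$ is not implied by $W_1\wedge\dots\wedge W_{j-1}$. Let $I_j$ be the union of the first $j$ canonical instances. The instance $I_r$ maps homomorphically to the canonical instance of $\psi$. So views outside $\mathcal V'$ have probability zero in every database supported on $I_r$.

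We claim that $\Pr[W_1],\dots,\Pr[W_j]$ are algebraically independent as polynomials in the probabilities of the tuples of $I_j$. We use induction on $j$, the case $j=0$ being trivial. Suppose they satisfy a nonzero polynomial $F$. Since $\Pr[W_j]$ is not identically zero, we may assume that the last variable does not divide $F$. Set the probabilities in $I_j\setminus I_{j-1}$ to zero. Then $\Pr[W_j]$ vanishes, and $F(\cdot,0)$ is a nonzero relation over $I_{j-1}$. This contradicts the induction hypothesis.

By the Jacobian criterion, the map from tuple probabilities to $(\Pr[W_j])_{j\le r}$ has rank $r$ at some point of the open cube. So the possible vectors $(\ln\Pr[W_j])_j$ include an open set. If $\vec\psi$ is outside the span, move within this set in a direction orthogonal to the span but not to $\vec\psi$. All views keep their probabilities, and $\Pr[\psi]$ changes.

Between self-join-free queries there is at most one candidate mapping of atoms. Implication and isomorphism are therefore in polynomial time, and the span test is linear algebra. □

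### 4.2 Queries with Self-Joins

**THEOREM 4.4.** *Determinacy over tuple-independent databases is co-r.e.-complete for Boolean conjunctive queries with constants and self-joins. This holds even if the query and all views are safe.*

Determinacy quantifies over all values of the views, so we can no longer pin them. We first replace pinned values by equations between queries.

A *system* consists of:

- finitely many equations $\Pr[X_k]=\Pr[Y_k]$, indexed by $k\ge1$;
- a finite set $C$ of tuples on which all $X_k,Y_k$ are true;
- a nullary tuple $h\in C$.

A *solution* is a database that satisfies the equations, gives positive probability to every tuple of $C$, and has $\Pr[h]<1$.

**LEMMA 4.5.** *From $e$ one can compute a system that has a solution if and only if $e\in H$. The two sides of each equation are safe and share no relation.*

**Proof** We first build an adder. Let $x,y$ be nullary tuples with probabilities $a,b\in(0,1)$. Take a fresh tuple $w$ and new unary relations $K,L$. Put $G=\exists z\,K(z)\wedge L(z)$, and impose
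$$\Pr[K(0)]=\Pr[x],\quad\Pr[L(0)]=\Pr[y],\quad\Pr[G]=\Pr[x],\quad\Pr[K(0)\wedge G]=\Pr[x\wedge w].$$
With $j=\langle KL\rangle$, we have $\Pr[G]=1-(1-ab)j$ and $\Pr[K(0)\wedge G]=a\big(1-(1-b)j\big)$. These formulas show that both queries are safe. The equations force
$$j=\frac{1-a}{1-ab},\qquad 1-\Pr[w]=\frac{(1-a)(1-b)}{1-ab}.$$
By (1), the odds of $w$ are the sum of the odds of $x$ and $y$. We write $w=x\oplus y$. The equations are satisfied by making $K(1)$ sure and giving $L(1)$ probability $1-j>0$.

Take a fresh tuple $h$, with odds $o$. Build $t_1=h\oplus h$ and $t_{i+1}=t_i\oplus t_1$, as far as needed. Impose $\Pr[t_1\wedge t_2]=\Pr[h]$, that is,
$$\frac{2o}{1+2o}\cdot\frac{4o}{1+4o}=\frac{o}{1+o}.$$
The only positive solution is $o=1/2$. Hence $\Pr[t_i]=i/(i+1)$.

Every value in the specification $\mathcal S_e$ of Theorem 3.4 is a fraction $p/q$ with $1\le p\le q$. Replace the requirement $\Pr[V]=p/q$ by the equation $\Pr[V]=\Pr[t_p\wedge\dots\wedge t_{q-1}]$, where an empty conjunction is true.

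Let $C$ consist of $S(1)$, the anchor tuples, the fixed set from Lemma 3.1(2), the tuples $h$ and $t_i$, and the tuples $K(0),L(0)$ of each adder. Every side of an equation is true on $C$. A solution gives a model of $\mathcal S_e$ with $\Pr[S(1)]>0$, so $e\in H$. Conversely, for $e\in H$ the model built in Theorem 3.4 extends to a solution. □

**Proof of Theorem 4.4** Membership was shown in Sec. 3.1. Start from the system of Lemma 4.5. Conjoin both sides of equation $k$ with a fresh tuple $F_k$, which we add to $C$. Also conjoin both sides with $h$ if neither contains it. By independence, these steps do not affect solvability. Now each $X_k\wedge Y_k$ is safe, contains $h$, and contains an atom $F_k$ that occurs in no other equation.

*The views.* Give every relation a new first attribute, called its *slice*. Write $X[z]$ for $X$ with $z$ in this position of every atom, and read $C$ as a conjunction. With a new unary relation $T$, put
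$$G_0=\exists z\;T(z)\wedge h[z],\qquad G_k=\exists z\;T(z)\wedge X_k[z]\wedge Y_k[z].$$
The query is $\psi=C[0]\wedge G_0$. The views are $C[0]$, $h[0]$, $G_0$ and, for each $k\ge1$,
$$X_k[0],\quad Y_k[0],\quad X_k[0]\wedge Y_k[0],\quad X_k[0]\wedge G_k,\quad Y_k[0]\wedge G_k.$$
The intention is that $T(0)$ can be masked by the other slices only when slice $0$ is a solution.

Let $x_k,y_k,d_k$ be the probabilities of the first three views in this list. Let $\theta=\Pr[h[0]]$ and $\tau=\Pr[T(0)]$. For $k\ge0$, let $j_k$ be the probability that $G_k$ has no match with $z\ne0$. Slices are independent, so $j_k$ is a product over the slices, and
$$\Pr[X_k[0]\wedge G_k]=x_k-j_k(x_k-\tau d_k),\qquad\Pr[Y_k[0]\wedge G_k]=y_k-j_k(y_k-\tau d_k),\tag{8}$$
$$\Pr[G_0]=1-(1-\tau\theta)j_0,\qquad\Pr[\psi]=\Pr[C[0]]\,\big(1-(1-\tau)j_0\big).\tag{9}$$
In particular, all these queries are safe. We show that the views determine $\psi$ if and only if the system has no solution.

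*Suppose there is no solution.* Then slice $0$ of any database falls under one of three cases, and the views tell which.

Case 1: $\Pr[C[0]]=0$. Then $\Pr[\psi]=0$.

Case 2: $\theta=1$. Then $\Pr[\psi]=\Pr[C[0]]\Pr[G_0]$.

Case 3: $\Pr[C[0]]>0$, $\theta<1$, and $x_k\ne y_k$ for some $k$. Subtracting the two equations in (8) recovers $j_k$ from the views.

- If $j_k=0$, then $T(z)$ and $h[z]$ are sure for some $z\neq0$. So $j_0=0$ and $\Pr[\psi]=\Pr[C[0]]$.
- If $j_k>0$, then (8) recovers $\tau$, because $d_k\ge\Pr[C[0]]>0$. Then (9) recovers $j_0$, because $\tau\theta<1$, and hence $\Pr[\psi]$.

*Suppose there is a solution.* Place it in slice $0$ of two databases $D$ and $D'$. Put $\beta_k=d_k/(2x_k)\le1/2$ and $J=\prod_{k\ge1}(1-\beta_k)>0$. Both databases also have a slice $z_0$ containing only the sure tuple $h[z_0]$.

In $D$, set $\tau=1/2$ and $\Pr[T(z_0)]=1-J$. Then $j_0=J$, and $j_k=1$ for $k\ge1$.

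In $D'$, set $\tau=0$ and $\Pr[T(z_0)]=\theta/2$. For each $k\ge1$, add a slice $z_k$ holding a sure canonical instance of $X_k\wedge Y_k$, and set $\Pr[T(z_k)]=\beta_k$. Because of the atoms $F_k$, this slice matches only $G_k$ and $G_0$. So $j_k=1-\beta_k$ and $j_0=J(1-\theta/2)$.

Since $x_k=y_k$, equations (8) and (9) show that $D$ and $D'$ agree on all views. The quantity $(1-\tau)j_0$ is $J/2$ in $D$ and $J(1-\theta/2)$ in $D'$. These differ because $\theta<1$. As $\Pr[C[0]]>0$, the two databases disagree on $\psi$. □

## 5. EXTENSIONS

In Theorem 3.4, the competing value of $\Pr[\psi]$ may be very close to zero. One might hope to recover an algorithm by granting queries whose probability is *nearly* fixed by the exact values of the views. For general conjunctive views this also fails.

**THEOREM 5.1.** *There are a fixed policy of Boolean conjunctive views with constants, some non-hierarchical and with self-joins, a fixed tuple $\psi$, and databases $D_e$ computable from $e$, with the following property. Over the databases that agree with $D_e$ on the policy, the set of values of $\Pr[\psi]$ is $\{0\}$ if $e\notin H$, and is all of $[0,1]$ if $e\in H$.*

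The proof uses a quantity that is positive on every finite model but can be arbitrarily small. Take a unary relation $B$ and a binary relation $N$. Call $x,y$ *adjacent* if both $N(x,y)$ and $N(y,x)$ hold. For $r=2,3$, let $K_r$ be the conjunctive query saying that $B$ contains pairwise adjacent $x_1,\dots,x_r$. Put $k_r=\Pr[K_r]$ and
$$\varepsilon=(\tfrac12-k_2)^2-(k_2-k_3).$$

**LEMMA 5.2.** *If $\Pr[\exists x\,B(x)]=1/2$ and $\Pr[\exists x\,N(x,x)]=0$, then $\varepsilon>0$. There are rational databases satisfying these two conditions, with $k_2\ge k_3\ge1/32$, in which $\varepsilon$ is arbitrarily small.*

**Proof** Let $\lambda=\ln2$ and $w_x=-\ln(1-\Pr[B(x)])$, so that $\sum_x w_x=\lambda$. Then $B$ is distributed as the set of values seen in $M$ independent draws from the distribution $w/\lambda$, where $M$ is Poisson with mean $\lambda$. We have
$$\Pr[M=1]=\lambda/2,\qquad\Pr[M=2]=\lambda^2/4>0.12,\qquad 1/32<\Pr[M\ge3]<0.034 .$$
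Let $\gamma$ be the probability, over $N$ and two draws, that the draws are not adjacent. There are no loops, and the two draws coincide with positive probability, so $\gamma>0$.

A single draw makes $B$ nonempty and $K_2$ false. Hence $\frac12-k_2\ge\lambda/2$. If $M\ge3$ and $K_3$ is false, then two of the first three draws are not adjacent. Therefore
$$k_2-k_3\le(1-\gamma)\Pr[M=2]+3\gamma\Pr[M\ge3]<\lambda^2/4 .$$
This proves $\varepsilon>0$.

Now take $n$ elements, surely pairwise adjacent, with $B$-probabilities $\frac1{n+1},\dots,\frac1{2n}$. The product for $\Pr[B=\emptyset]$ telescopes to $1/2$. As $n\to\infty$, $|B|$ converges in distribution to $M$. So $k_3\to\Pr[M\ge3]$ and $\varepsilon\to(\lambda/2)^2-\lambda^2/4=0$. □

**Proof of Theorem 5.1** We modify the proof of Theorem 3.4. Pin the two queries in the hypothesis of Lemma 5.2. Add $K_2,K_3$ to the queries passed to Lemma 3.1, lowering $c_0$ to at most $1/32$. In (7), replace $s\le\Pi$ by $s(\Pi-\varepsilon)\ge0$. To build $D_e$, add any one fixed database from Lemma 5.2 before extending.

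If a model has $\Pr[\psi]>0$, then $s>0$ and $\Pi\ge\varepsilon>0$. As before, this gives $e\in H$. If $e\in H$, choose the counters as before, and then choose $B,N$ with $\varepsilon\le\Pi$. All inequalities now hold for every value $\Pr[S(1)]=s\in[0,1]$. □

**Consistency** Pinning $\psi$ to $1$ gives one more consequence. For a fixed list of Boolean conjunctive queries, with constants and self-joins, it is undecidable whether given rational numbers are their probabilities in some finite tuple-independent database.

## 6. RELATED WORK

Certain answers from views were studied by Abiteboul and Duschka [1], and determinacy by Nash, Segoufin and Vianu [13]. Determinacy of conjunctive queries over finite deterministic databases is undecidable [7]. That result needs views with free variables, since the Boolean case is decidable. Under bag semantics, Kwiecień, Marcinkowski and Ostropolski-Nalewaja [10] proved determinacy decidable for constant-free Boolean conjunctive queries, and undecidable for their unions. The form of the criterion in Theorem 4.1 is theirs. Their reduction also has a secret that stays hidden only when an equation holds, an idea that Theorem 4.4 realizes without unions.

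For probabilistic data, the closest result is the coNP-hardness in [14, Theorem 5.12]. Ré and Suciu [15] give conditions under which materialized views suffice to answer a query. Dalvi and Suciu [4] answer queries from statistics and probabilistic views. Miklau and Suciu [12] characterize when a view is statistically independent of a query in all tuple-independent databases. Dylla and Theobald [6] show that fitting the probabilities of a given finite set of tuples to labeled formulas is NP-hard. We know of no earlier undecidability result for certainty or determinacy over tuple-independent databases.

Ioannidis and Ramakrishnan [9] applied Hilbert's tenth problem to query containment, and recent preprints prove bag containment of conjunctive queries undecidable [18, 19]. In those settings query values are already integers. Extracting integers from a tight inequality between densities is an idea of Hatami and Norin [8]. Blekherman, Raymond and Wei [3] do so by forcing weights to be equal. Our counter follows this principle, and the new step is to obtain the required second moments from hierarchical self-join-free queries through identity (5). The reduction of multiplication to addition and inversion in Lemma 3.1 is as in [2].

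## 7. CONCLUSION

Over finite tuple-independent databases with an unbounded domain, the access/deny decision is undecidable for a fixed policy of hierarchical self-join-free Boolean views with constants. For self-join-free Boolean views and queries, the more conservative rule of granting only determined queries has a complete polynomial-time test. With self-joins and constants, that rule is undecidable too. We have not settled whether the gap of Theorem 5.1 can be obtained with hierarchical self-join-free views, or whether Theorem 4.4 needs constants.

## 8. REFERENCES

[1] S. Abiteboul and O. Duschka. Complexity of answering queries using materialized views. In *PODS*, 1998.

[2] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. In *STOC*, 2018.

[3] G. Blekherman, A. Raymond, and F. Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. arXiv:2207.12378, 2022.

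[4] N. Dalvi and D. Suciu. Answering queries from statistics and probabilistic views. In *VLDB*, 2005.

[5] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB J.*, 2007.

[6] M. Dylla and M. Theobald. Learning tuple probabilities. arXiv:1609.05103, 2016.

[7] T. Gogacz and J. Marcinkowski. Red spider meets a rainworm: Conjunctive query finite determinacy is undecidable. In *PODS*, 2016.

[8] H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 2011.

[9] Y. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM TODS*, 1995.

[10] J. Kwiecień, J. Marcinkowski, and P. Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. In *PODS*, 2022.

[11] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[12] G. Miklau and D. Suciu. A formal analysis of information disclosure in data exchange. In *SIGMOD*, 2004.

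[13] A. Nash, L. Segoufin, and V. Vianu. Views and queries: Determinacy and rewriting. *ACM TODS*, 2010.

[14] V. Rastogi, D. Suciu, and E. Welbourne. Access control over uncertain data. In *VLDB*, 2008.

[15] C. Ré and D. Suciu. Materialized views in probabilistic databases for information exchange and query optimization. In *VLDB*, 2007.

[16] S. Rizvi, A. Mendelzon, S. Sudarshan, and P. Roy. Extending query rewriting techniques for fine-grained access control. In *SIGMOD*, 2004.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[18] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[19] Diophantus strikes back: Undecidability of bag containment. arXiv:2612.33121, 2026.
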